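\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\ME}{\mathsf{E}}
\DeclareMathOperator{\Prob}{\mathsf{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tiso}{\Theta_{\mathrm{iso}}}
\newcommand{\hL}{\widehat{\Lambda}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact rates for affine equivariant estimators\\ in two-line fitting model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the structural two-line fitting model. The true points have an
unknown distribution on two intersecting lines, whose support determines the
lines. The errors are isotropic and Gaussian. Under moment conditions, Shklyar
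(2016) obtained $\sqrt n$-consistent estimators of the lines that are
equivariant under similarity transformations. We find what is lost if
equivariance under any larger group of affine transformations is required.

The answer depends on the distribution of the true points. If it is normal on
both lines, then no such estimator is consistent throughout a neighborhood of
it. Suppose next that the density on each line is the exponential of a
polynomial of degree at most two, times a separate constant on each side of the
intersection point, and that at least one of the two densities jumps there.
Then the local minimax rate is exactly $n^{-1/6}$. In all other cases it is
$n^{-1/2}$.

One minimum distance estimator attains both rates. It needs no moment
conditions and is equivariant under all projective transformations. The same
classification holds for arbitrary estimators if the covariance matrix of the
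Gaussian errors is completely unknown.
\end{abstract}

\section{Introduction}

\subsection{Two-line fitting model}
Points $z_1,\ldots,z_n$ of the plane are observed, where
\[
z_i=\zeta_i+\varepsilon_i,\qquad \zeta_i\sim\mu,\qquad
\varepsilon_i\sim N(0,\Sigma),
\]
and all the vectors $\zeta_i$ and $\varepsilon_i$ are independent.

We call $\mu$ a \emph{design} if it is concentrated on two different
intersecting lines, its support has at least five points, and the support
cannot be covered by a line and a point. These are the identifiability
conditions of \cite[Section~2.1]{Shklyar}. They have two consequences.
\begin{itemize}
\item[(D1)] Each line contains at least two points of $\supp\mu$ other than the
intersection point.
\item[(D2)] A polynomial of degree at most two that vanishes on $\supp\mu$ is a
multiple of the product of the equations of the two lines.
\end{itemize}
To get (D2), note that one line contains three points of the support, so its
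equation divides the polynomial. Then apply (D1) to the quotient.

Let $\Theta$ be the set of all $\theta=(\mu,\Sigma)$ such that $\mu$ is a design
and $\Sigma$ is positive definite. Let $\Tiso$ be the subset where
$\Sigma=\sigma^2I$; this is the structural model of \cite{Shklyar}. The law of
an observed point is $P_\theta=\mu*N(0,\Sigma)$. The parameter of interest is
the unordered pair of lines $\Lambda(\theta)$.

For a pair $\Lambda$ of lines in the projective plane, let
$\beta(\Lambda)\in\R^6$ be the coefficient vector of the product of their
equations, scaled to unit length. As in \cite{Shklyar}, the error is measured by
\[
d(\Lambda,\Lambda')=\min_{\pm}\|\beta(\Lambda)\pm\beta(\Lambda')\| .
\]
Near a pair of different nonvertical lines, this metric is equivalent to the
Euclidean distance between the vectors of slopes and intercepts.

Convergence in $\Theta$ means weak convergence of $\mu$ and convergence of
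$\Sigma$. By (D2), it implies convergence of the lines.

\subsection{Equivariance}
An estimator $\hL_n$ is \emph{equivariant} under a transformation $g$ if
\[
\hL_n(gz_1,\ldots,gz_n)=g\,\hL_n(z_1,\ldots,z_n)
\]
for almost all samples. This is the fitting equivariance of
\cite[Section~3]{Shklyar}. An estimator may fail on both sides of the equation
at once, and a failure is given the maximal error $\sqrt2$.

Shklyar \cite{Shklyar} constructs five estimators that are equivariant under
similarity transformations. Two of them are derived from the adjusted least
squares (ALS) estimator of a conic \cite{KMVH}. They are shown to be
asymptotically normal if the lines are nonvertical and the design has six
finite moments. Section~3.3 of that paper considers a rescaling of one
coordinate and shows that a certain maximum likelihood estimator does not follow
it.

We ask how far the group can be enlarged. A larger group is wanted, for example,
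if the two coordinates are measured in unrelated units. Table~\ref{tab} gives
the answer; the three types of design are defined in Section~\ref{ss:types}.

\begin{table}[ht]
\centering
\caption{Local minimax rates for the pair of lines}\label{tab}
\smallskip
\begin{tabular}{llccc}
\hline
Model & Equivariance & Regular & Broken & Normal\\
\hline
$\Tiso$ & none or similarity & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
$\Tiso$ & affine or projective & $n^{-1/2}$ & $n^{-1/6}$ & no consistency\\
$\Theta$ & none, affine or projective & $n^{-1/2}$ & $n^{-1/6}$ & no consistency\\
\hline
\end{tabular}
\end{table}

\subsection{Earlier results and methods}

\paragraph{One line.}
Reiers{\o}l \cite{Reiersol} proved that, under Gaussian errors with unknown
covariance matrix, a single line is identifiable if and only if the true points
are not normal. Efficient estimators are given by Bickel and Ritov
\cite{BickelRitov}. The last column of Table~\ref{tab} is the two-line
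counterpart of Reiers{\o}l's exception. The rate $n^{-1/6}$ has a different
cause, which involves the intersection point.

\paragraph{Algebraic curves.}
Usevich and Markovsky \cite{UM} study the invariance of ALS estimators under
rotations, translations, and scalings. Gonz\'alez-Sanz et al.\ \cite{GMSS}
estimate the equations of an algebraic set, such as a union of lines, at the
rate $n^{-1/2}$. They assume that $\Sigma$ is known and leave its estimation
open.

\paragraph{Unknown error distribution.}
In \cite{GLL,CGL} the error law is unknown, but the errors split into two
independent blocks, and the true points have tails lighter than normal. The
rates for the support obtained in \cite{CGL} are logarithmic.

The closest setting known to us is that of Sarkar and Baichoo \cite{SB}, who
consider a junction seen through an unknown Gaussian blur. For two crossing
lines of constant intensity with directions $u_1$ and $u_2$, they use the fact
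that a multiple of $u_1u_2^\top+u_2u_1^\top$ can be added to $\Sigma$ without
changing either the law of the data or the lines. The same perturbation of
$\Sigma$ appears below. In our model the density varies along the lines, and
this forces the lines to move.

\paragraph{Methods.}
The lower bounds use Le Cam's two-point method \cite[Chapter~2]{Tsybakov}. The
upper bounds combine a minimum distance estimator \cite{Wolfowitz} with an
inequality between the distance of parameters and the distance of laws. This
scheme is used for finite mixtures by Chen \cite{Chen} and by Heinrich and Kahn
\cite{HK}. In \cite{HK} the rate $n^{-1/6}$ is caused by one superfluous
component. Here no components merge, and the nuisance parameter is
infinite-dimensional. We eliminate it by the classical commutation relations
between $xy$, $\partial_x\partial_y$, and the Euler operator; see \cite{HoweTan}.

\subsection{Notation}
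Positive constants $c$ and $C$ may change from line to line. The image of a law
$P$ under a map $g$ is $gP$. For laws with densities $f'$ and $f$, we write
$\chi^2(P',P)=\int(f'-f)^2/f$. In a product of operators, a polynomial stands
for multiplication by that polynomial.

Affine coordinates $(x,y)$ are \emph{adapted} to a design if its lines are the
coordinate axes. A projective transformation acts linearly on the coefficients
of conics. Hence it changes $d$ by a bounded factor, uniformly over compact sets
of transformations.

\subsection{Outline}
Section~\ref{sec:lower} classifies the designs and states the lower bounds.
Section~\ref{sec:est} constructs estimators that attain them.
Appendix~\ref{app} contains the proofs.

\section{Lower bounds}\label{sec:lower}

\subsection{Three types of design}\label{ss:types}
In adapted coordinates, consider the designs that are given by densities on the
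two axes of the form
\begin{equation}\label{eq:type}
\pi_1(x)=c_1^{\pm}e^{-V(x)}\quad(\pm x>0),\qquad
\pi_2(y)=c_2^{\pm}e^{-W(y)}\quad(\pm y>0).
\end{equation}
Here $c_j^\pm\ge0$, and $V$ and $W$ are polynomials of degree at most two with
$V(0)=W(0)=0$. Neither polynomial is zero, because each line has finite positive
mass. The jumps of the densities at the intersection point are
\[
J_1=c_1^+-c_1^-,\qquad J_2=c_2^+-c_2^- .
\]
We call a design
\begin{itemize}
\item \emph{normal} if it has the form \eqref{eq:type} with $J_1=J_2=0$;
\item \emph{broken} if it has the form \eqref{eq:type} with $(J_1,J_2)\ne(0,0)$;
\item \emph{regular} otherwise.
\end{itemize}
The type does not depend on the choice of adapted coordinates.

A normal design is a mixture of two normal distributions, one on each line.
Exponential or half-normal distributions on the two sides of an angle form a
broken design. A design with bounded support or with an atom is regular. Of the
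three designs simulated in \cite{Shklyar}, the first is normal, and the other
two are regular.

\subsection{Bounds for equivariant estimators}

\begin{prop}\label{prop:family}
Let $\theta_0\in\Theta$ have a normal or broken design. There are
$\theta_\tau\in\Theta$, defined for small $|\tau|$, such that
$\theta_\tau\to\theta_0$ as $\tau\to0$ and the following holds.
\begin{enumerate}
\item In the normal case, the design of $\theta_\tau$ is normal,
$P_{\theta_\tau}=P_{\theta_0}$, and
$\Lambda(\theta_\tau)\ne\Lambda(\theta_0)$ for $\tau\ne0$.
\item In the broken case,
\[
d\bigl(\Lambda(\theta_\tau),\Lambda(\theta_{-\tau})\bigr)\ge c|\tau|,
\qquad \chi^2(P_{\theta_{-\tau}},P_{\theta_\tau})\le C\tau^6 .
\]
\end{enumerate}
\end{prop}

\begin{thm}\label{thm:lower}
Consider either of the following settings:
\begin{itemize}
\item[\rm(A)] $\Theta_*=\Theta$, and the estimators $\hL_n$ are arbitrary;
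\item[\rm(B)] $\Theta_*=\Tiso$, and each $\hL_n$ is equivariant under all
similarity transformations and under at least one other affine transformation.
\end{itemize}
Let $U$ be a neighborhood of $\theta_0=(\mu_0,\Sigma_0)$ in $\Theta_*$.
\begin{enumerate}
\item If $\mu_0$ is normal, then $U$ contains a point with a normal design at
which $\hL_n$ is not consistent.
\item If $\mu_0$ is broken, then, for some $c>0$ depending only on $\theta_0$,
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\ \sup_{\theta\in U}\
\Prob_\theta\bigl(d(\hL_n,\Lambda(\theta))\ge c\,n^{-1/6}\bigr)\ge\frac13 .
\end{equation}
\item For every design $\mu_0$, inequality \eqref{eq:lower} holds with
$n^{-1/2}$ in place of $n^{-1/6}$. This part needs no equivariance.
\end{enumerate}
\end{thm}

Inequality \eqref{eq:lower} concerns the worst case in an arbitrarily small
neighborhood, not the pointwise rate at $\theta_0$. The designs used in its
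proof have a uniformly bounded exponential moment, so moment conditions do not
remove the obstruction.

\subsection{An example of a corner that is hard to locate}
Let a true point be $(E,0)$ or $(0,E)$ with equal probabilities, where $E$ is
standard exponential, and let $\Sigma=I$. Shift the first ray down by $\tau$ and
the second ray left by $\tau$. Give the two coordinates of the error the
covariance $\tau$.

To the first order in $\tau$, these changes cancel everywhere except at the ends
of the rays. Each end leaves a dipole directed along the \emph{other} line. That
dipole is removed by a small change of the design on the other line, near the
corner. Thus the law of the data has no term of order $\tau$. Its term of order
$\tau^2$ is the same for $\tau$ and $-\tau$. Hence the corners $(\tau,\tau)$ and
$(-\tau,-\tau)$ cannot be told apart from $o(\tau^{-6})$ observations.

\begin{remark}
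Let $\theta_0\in\Tiso$ have a broken design on lines with opposite slopes
$\pm k$, which is the geometry of \cite[Section~3.3]{Shklyar}. In the original
coordinates, the proof of Proposition~\ref{prop:family} perturbs $\sigma^2I$ by
a multiple of $\diag(1,-k^2)$. A rescaling of the second coordinate makes the
errors isotropic again. Therefore \eqref{eq:lower} holds in $\Tiso$ for every
estimator that is equivariant under these rescalings alone.
\end{remark}

\section{Estimators}\label{sec:est}

\subsection{Minimum distance estimators}
Let $\mathcal C$ be the class of all projective images of an open quadrant. For
laws on the projective plane, put
\[
\rho(P,P')=\sup_{D\in\mathcal C}|P(D)-P'(D)| .
\]
This distance is projectively invariant. Each set in $\mathcal C$ is given by
two quadratic inequalities, so $\mathcal C$ is a Vapnik--Chervonenkis class.
Hence the empirical law $\mathbb P_n$ of a sample from any $P$ satisfies
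\begin{equation}\label{eq:VC}
\ME\rho(\mathbb P_n,P)\le Cn^{-1/2},\qquad
\rho(\mathbb P_n,P)\to0\quad\text{a.s.},
\end{equation}
with an absolute constant $C$; see \cite[Sections 2.4, 2.6, and 2.14]{VW}.

The laws $gP_\theta$, with $g$ projective and $\theta\in\Theta$, have densities.
So we can fix a sequence $g_jP_{\theta_j}$, $j\ge1$, that is dense among them in
total variation. For $n\ge4$, let $g_Z$ be the projective transformation that
takes $z_1,\ldots,z_4$ to the vertices of the unit square, in a fixed order. It
exists and is unique for almost all samples. Take the first index $j$ such that
\[
\rho(g_jP_{\theta_j},g_Z\mathbb P_n)<
\inf_l\rho(g_lP_{\theta_l},g_Z\mathbb P_n)+\frac1n ,
\]
and define
\[
\hL_n^{\rm proj}=g_Z^{-1}g_j\Lambda(\theta_j).
\]

The estimator $\hL_n^{\rm sim}$ is defined in the same way from the laws
$P_\theta$, $\theta\in\Tiso$, with every $g_j$ equal to the identity. For it,
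$g_Z$ is the similarity transformation that takes $z_1$ to $(0,0)$, $z_2$ to
$(1,0)$, and $z_3$ into the upper half-plane.

\subsection{Identifiability and rates of convergence}

\begin{prop}\label{prop:ident}
Let $(\mu,\Sigma)\in\Theta$. Let $\mu'$ be a probability measure concentrated on
two lines, which may be parallel or equal, and let $\Sigma'$ be positive
semidefinite. Suppose that $\mu*N(0,\Sigma)=\mu'*N(0,\Sigma')$. Then either
$(\mu',\Sigma')=(\mu,\Sigma)$, or $\mu$ is normal and $\Sigma'-\Sigma$ is
indefinite.
\end{prop}

The next statement shows that no choice of designs can push the cancellation in
Proposition~\ref{prop:family} beyond the third order.

\begin{prop}\label{prop:stab}
\textup{1.} Let the design of $\theta_0\in\Theta$ be regular or broken, and put
$\gamma=1$ or $\gamma=3$, respectively. There are a neighborhood $U$ of
$\theta_0$ in $\Theta$ and a constant $C$ such that
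\begin{equation}\label{eq:stab}
d\bigl(g\Lambda(\theta'),\Lambda(\theta)\bigr)^{\gamma}
\le C\rho(gP_{\theta'},P_\theta)
\end{equation}
for all $\theta\in U$, all $\theta'\in\Theta$, and all projective
transformations $g$.

\textup{2.} If $\Theta$ is replaced with $\Tiso$ and $g$ is the identity, then
the same holds with $\gamma=1$ for every design.
\end{prop}

\begin{thm}\label{thm:upper}
\textup{1.} The estimator $\hL_n^{\rm proj}$ is equivariant under all projective
transformations. Let the design of $\theta_0\in\Theta$ be regular or broken.
Then the estimator is strongly consistent at $\theta_0$, and there are a
neighborhood $U$ of $\theta_0$ in $\Theta$ and a constant $C$ such that
\[
\sup_{\theta\in U}\ME_\theta d\bigl(\hL_n^{\rm proj},\Lambda(\theta)\bigr)\le
\begin{cases}
Cn^{-1/2}&\text{if the design of $\theta_0$ is regular},\\
Cn^{-1/6}&\text{if it is broken}.
\end{cases}
\]

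\textup{2.} The estimator $\hL_n^{\rm sim}$ is equivariant under similarity
transformations. At every $\theta_0\in\Tiso$ it is strongly consistent, and its
mean error is $O(n^{-1/2})$ uniformly in a neighborhood of $\theta_0$ in
$\Tiso$.
\end{thm}

Theorems \ref{thm:lower} and \ref{thm:upper} give all the entries of
Table~\ref{tab}. The projective group cannot be enlarged, since it contains
every bijection of the real projective plane that takes lines to lines.

\begin{remark}
The two estimators serve to show that the lower bounds are exact. We do not
claim that they are asymptotically normal or easy to compute.
\end{remark}

\appendix
\section{Proofs}\label{app}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
Write $\theta_0=(\mu,\Sigma)$ and use adapted coordinates.

Let $\mu$ be normal. Its components have covariance matrices $\diag(s_1^2,0)$
and $\diag(0,s_2^2)$. Keep their weights and means, and replace these matrices
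with $u_1u_1^\top$ and $u_2u_2^\top$, where
\[
u_1=(s_1\cosh\tau,\ s_2\sinh\tau)^\top,\qquad
u_2=(s_1\sinh\tau,\ s_2\cosh\tau)^\top .
\]
The two increments are equal:
$u_1u_1^\top-\diag(s_1^2,0)=u_2u_2^\top-\diag(0,s_2^2)$. Subtract this matrix
from $\Sigma$. The observed mixture is unchanged, whereas the lines now have
directions $u_1$ and $u_2$. This proves part~1.

Now let $\mu$ be broken.

\emph{Step 1. A smooth family with zero derivative.}
On the axes, outside the origin, define
\[
v(x,0)=(0,-V'(x)),\qquad v(0,y)=(-W'(y),0).
\]
Let $\bar\mu_\tau$ be the image of $\mu$ under
$\zeta\mapsto\zeta+\tau v(\zeta)$. It is concentrated on the pair of lines
\[
\bigl(y+\tau V'(x)\bigr)\bigl(x+\tau W'(y)\bigr)
=xy+\tau\bigl(xV'(x)+yW'(y)\bigr)+\tau^2V'(x)W'(y)=0 .
\]
The coefficient of $\tau$ is a nonzero polynomial with no term in $xy$. So the
pairs for $\tau$ and $-\tau$ are at a distance of at least $c|\tau|$. The lines
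have directions $u_1(\tau)=(1,-\tau V'')$ and $u_2(\tau)=(-\tau W'',1)$. They
meet at a point $o_\tau=(x_\tau,y_\tau)=O(\tau)$, which is smooth in $\tau$.

Let $\phi_\tau$ be the density of $N(0,\Sigma_\tau)$, where
$\Sigma_\tau=\Sigma+\tau\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$.
Then $\partial_\tau\phi_\tau=\partial_x\partial_y\phi_\tau$. Put
\[
\bar f_\tau(z)=\int\phi_\tau\bigl(z-\zeta-\tau v(\zeta)\bigr)\,\mu(d\zeta)
-\tau\bigl(J_2u_1(\tau)+J_1u_2(\tau)\bigr)\cdot\nabla\phi_\tau(z-o_\tau).
\]
With $\psi(\zeta)=\phi_0(z-\zeta)$, we have
\[
\partial_\tau\bar f_\tau(z)\big|_{\tau=0}
=\int(\psi_{xy}+v\cdot\nabla\psi)\,d\mu+J_2\psi_x(0)+J_1\psi_y(0).
\]
Integration by parts shows that the $x$-axis contributes
\[
\int\bigl(\psi_{xy}(x,0)-V'(x)\psi_y(x,0)\bigr)\pi_1(x)\,dx=-J_1\psi_y(0)
\]
to the integral. Likewise, the $y$-axis contributes $-J_2\psi_x(0)$. So the
derivative is zero, and for $\tau>0$ Taylor's formula gives
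\begin{equation}\label{eq:taylor}
\bar f_\tau-\bar f_{-\tau}
=\frac12\int_{-\tau}^{\tau}(\tau-|s|)^2\,\partial_s^3\bar f_s\,ds .
\end{equation}

\emph{Step 2. Replacing the dipole with a change of design.}
Fix a bounded function $K$ supported on $[1,2]$ such that
\[
\int tK(t)\,dt=1,\qquad \int t^jK(t)\,dt=0\quad(j=0,2,3,4,5,6).
\]
Let $h=|\tau|^{1/3}$. For $j=1,2$, choose a sign $e_j$ such that $c_j^{e_j}>0$.
Add to $\pi_1(x)$ and $\pi_2(y)$ the functions
\[
\frac{\tau J_2e_1}{h^2}K\Bigl(\frac{e_1(x-x_\tau)}{h}\Bigr)
\qquad\text{and}\qquad
\frac{\tau J_1e_2}{h^2}K\Bigl(\frac{e_2(y-y_\tau)}{h}\Bigr),
\]
respectively. These functions have zero integrals and are uniformly $O(h)$. They
are supported where $e_1x$, respectively $e_2y$, belongs to $[h/2,3h]$. There
$\pi_1$ and $\pi_2$ are bounded away from zero.

Let $\mu_\tau$ be the image of the modified measure under
$\zeta\mapsto\zeta+\tau v(\zeta)$. For small $|\tau|$ it is a design on the
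lines of Step~1, and $\mu_\tau\ge\bar\mu_\tau/2$. Put
$\theta_\tau=(\mu_\tau,\Sigma_\tau)$. Clearly, $\theta_\tau\to\theta_0$.

Let $f_\tau$ be the density of $P_{\theta_\tau}$. To find the contribution of
the added functions to $f_\tau$, expand $\phi_\tau(z-\zeta)$ along each line
about $\zeta=o_\tau$ up to order six, with integral remainder. The linear terms
give exactly the second term of $\bar f_\tau$. The other polynomial terms vanish
by the choice of $K$. Hence
\begin{equation}\label{eq:rem}
f_\tau-\bar f_\tau=\sum_{|\alpha|=7}\int_{|\zeta|\le1}
\partial^\alpha\phi_\tau(\cdot-\zeta)\,\lambda_{\alpha,\tau}(d\zeta),
\end{equation}
where the signed measures $\lambda_{\alpha,\tau}$ have total variation
$O(|\tau|h^{-1}h^7)=O(|\tau|^3)$.

\emph{Step 3. The $\chi^2$-divergence.}
Write $\|f\|_\tau^2=\int f^2/f_\tau$, and let $|s|,|\tau|\le\tau_0$ with
$\tau_0$ small. Since $\mu_\tau\ge\bar\mu_\tau/2$, the Cauchy--Schwarz
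inequality gives, for any kernel $k$,
\begin{equation}\label{eq:CS}
\Bigl\|\int k(\cdot,\zeta)\,\mu(d\zeta)\Bigr\|_\tau^2\le
2\iint\frac{k(z,\zeta)^2}{\phi_\tau(z-\zeta-\tau v(\zeta))}\,dz\,\mu(d\zeta).
\end{equation}
The matrices $2\Sigma_s^{-1}-\Sigma_\tau^{-1}$ are uniformly positive definite.
Therefore
\begin{equation}\label{eq:gauss}
\int\frac{(\partial^\alpha\phi_s(z-\zeta'))^2}{\phi_\tau(z-\zeta'')}\,dz
\le Ce^{C|\zeta'-\zeta''|^2},\qquad|\alpha|\le7 .
\end{equation}

Apply \eqref{eq:CS} and \eqref{eq:gauss} with
$k(z,\zeta)=\partial^\alpha\phi_s(z-\zeta')\mathbf 1\{|\zeta|\le1\}$. As
$\mu\{|\zeta|\le1\}>0$, we get
\begin{equation}\label{eq:der}
\|\partial^\alpha\phi_s(\cdot-\zeta')\|_\tau\le C,\qquad
|\alpha|\le7,\quad|\zeta'|\le1 .
\end{equation}
This bounds the third $s$-derivative of the second term of $\bar f_s$. For the
first term, take
$k(z,\zeta)=(\partial_x\partial_y-v(\zeta)\cdot\nabla)^3\phi_s(z-\zeta-sv(\zeta))$.
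The right-hand side of \eqref{eq:CS} is then at most
\[
C\int(1+|v|)^6e^{4C\tau_0^2|v|^2}\,d\mu .
\]
This is finite for small $\tau_0$: on each axis, either $v$ is constant, or $v$
is affine and $\mu$ has normal tails.

Thus $\|\partial_s^3\bar f_s\|_\tau\le C$. By \eqref{eq:taylor}, \eqref{eq:rem}
for $\pm\tau$, and \eqref{eq:der}, we obtain
$\|f_\tau-f_{-\tau}\|_\tau\le C|\tau|^3$. This proves part~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Setting} (A). In part~1, the points $\theta_0$ and $\theta_\tau$ of
Proposition~\ref{prop:family} give the same law and different lines. No
estimator is consistent at both.

In part~2, take $\tau=c_0n^{-1/6}$. The $\chi^2$-divergence between the laws of
the sample under $\theta_{-\tau}$ and $\theta_\tau$ is at most
$(1+C\tau^6)^n-1\le e^{Cc_0^6}-1$. So their total variation distance is at most
$1/3$ if $c_0$ is small. For small $c$, the two events
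$\{d(\hL_n,\Lambda(\theta_{\pm\tau}))<cn^{-1/6}\}$ are disjoint. Hence one of
them has probability at most $2/3$ under its own parameter. Both parameters
belong to $U$ for large $n$.

For part~3, translate the design by a small vector $t$. The lines move by at
least $c|t|$. By convexity, the $\chi^2$-divergence is at most
$\exp(t^\top\Sigma_0^{-1}t)-1$. The same argument applies with
$|t|=c_0n^{-1/2}$, in both settings.

\emph{Setting} (B). The affine maps under which $\hL_n$ is equivariant form a
group. By the singular value decomposition, this group contains $D=\diag(1,r)$
for some $r>1$. Let $R_\varphi$ be the rotation by $\varphi$. As $\varphi$ runs
from $0$ to $\pi/2$, the ratio of the singular values of $DR_\varphi D$ changes
continuously from $r^2$ to $1$. So the group contains $\diag(1,t)$ for
$1\le t\le r^2$, and hence it is the whole affine group.

Return to the original coordinates, where $\Sigma_0=\sigma^2I$. Let
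$\Sigma_\tau$ be the error covariance matrix of $\theta_\tau$. The linear map
$M_\tau=\sigma\Sigma_\tau^{-1/2}$ tends to the identity and takes $\theta_\tau$
to a point $\theta_\tau^*\in\Tiso$, with $\theta_\tau^*\to\theta_0$. By
equivariance, the law of $\hL_n$ under $\theta_\tau^*$ is the law of
$M_\tau\hL_n$ under $\theta_\tau$. Moreover,
$\Lambda(\theta_\tau^*)=M_\tau\Lambda(\theta_\tau)$, and $M_\tau$ changes $d$ by
a bounded factor. So parts 1 and~2 carry over from setting~(A).
\end{proof}

\subsection{Differential equations for the design}
Let $\T$ be the space of functions on $\R^2$ whose Fourier transforms are smooth
and compactly supported. It is invariant under differential operators with
polynomial coefficients. It is dense in the Schwartz space, so a tempered
distribution that vanishes on $\T$ is zero.

For a symmetric matrix $Q$, let $\G_Q$ multiply the Fourier transform by
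$\exp(-t^\top Qt/2)$. This operator acts on $\T$ and, by duality, on linear
functionals on $\T$. We have
\[
\G_\Sigma\mu=\mu*N(0,\Sigma),\qquad \G_Q\,z\,\G_{-Q}=z+Q\nabla .
\]
Let $\mu'$ be concentrated on the lines $\ell_1=0$ and $\ell_2=0$. The operators
$L_j=\G_Q\ell_j\G_{-Q}$ commute, and
\begin{equation}\label{eq:L}
L_j=\ell_j+(\nabla\ell_j)^\top Q\nabla,\qquad L_1L_2\,\G_Q\mu'=0 .
\end{equation}

\begin{lem}\label{lem}
Let $\mu$ be a design on the coordinate axes.
\begin{enumerate}
\item Let $R$ be a differential operator of order at most $r$ with polynomial
coefficients, whose coefficient of $\partial_x^r$ is a constant $\alpha$. Then
\[
x^ry^{r+1}R\mu=(-1)^rr!\,\alpha\,y^{r+1}\mu .
\]
\item Let $a$ and $b$ be real polynomials of degree at most one, let
$\kappa\in\R$, and put
\begin{equation}\label{eq:AB}
A=a(y)+\kappa\partial_y,\quad B=b(x)+\kappa\partial_x,\quad
H=xB+Ay,\quad F=AB .
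\end{equation}
Then $xyH\mu=0$ and $xyF\mu=-\kappa H\mu$.
\item If $(a,b,\kappa)\ne0$ and $H\mu=0$, then $\kappa\ne0$, and $\mu$ is normal
or broken. If also $F\mu=0$, then $\mu$ is normal.
\end{enumerate}
\end{lem}

\begin{proof}
1. Write $\mu=\mu_1+\mu_2$, where $\mu_2$ is the restriction of $\mu$ to the
$y$-axis. Then $y\mu_1=0$ and $x\mu_2=0$. The factor $y^{r+1}$ annihilates all
derivatives of $\mu_1$ of order at most $r$. Also,
$x^r\partial_x^j\mu_2$ equals $0$ for $j<r$ and $(-1)^rr!\,\mu_2$ for $j=r$.

2. The operators satisfy $Hxy=xyH+2\kappa xy$ and
\[
Fxy=(xB+\kappa)Ay=xB(yA+\kappa)+\kappa Ay=xyF+\kappa H .
\]
Apply these identities to $\mu$ and use $xy\mu=0$.

3. If $\kappa=0$, then $xb(x)+ya(y)$ vanishes on $\supp\mu$, and (D2) gives
$a=b=0$. So $\kappa\ne0$. Define $V$ and $W$ by $V'=b/\kappa$, $W'=a/\kappa$,
and $V(0)=W(0)=0$. For the locally finite measure $\nu=e^{V(x)+W(y)}\mu$, we have
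\[
H\mu=\kappa e^{-V-W}(x\partial_x+y\partial_y+1)\nu,\qquad
F\mu=\kappa^2e^{-V-W}\partial_x\partial_y\nu .
\]
Thus $H\mu=0$ is Euler's equation, which says that $\nu(tD)=t\nu(D)$ for all
$t>0$ and Borel sets $D$. Hence $\nu$ has no atom at the origin and is a
multiple of length on each half-axis. This is \eqref{eq:type}. Finally,
\[
\langle\partial_x\partial_y\nu,\psi\rangle=-J_1\psi_y(0)-J_2\psi_x(0)
\]
for smooth compactly supported $\psi$. So $F\mu=0$ implies $J_1=J_2=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
Use coordinates adapted to $\mu$, and put $Q=\Sigma'-\Sigma$. Then
$\mu=\G_Q\mu'$. If $Q=0$, then $\mu'=\mu$. So assume that $Q\ne0$.

By \eqref{eq:L}, $L_1L_2\mu=0$, where $L_j=\ell_j+p_j\partial_x+q_j\partial_y$
and $(p_j,q_j)=(\nabla\ell_j)^\top Q$. Part~1 of Lemma~\ref{lem} with $r=2$, and
its version with $x$ and $y$ interchanged, give
\begin{equation}\label{eq:pq}
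p_1p_2=0,\qquad q_1q_2=0 .
\end{equation}
If the lines of $\mu'$ are parallel or equal, we can take
$\nabla\ell_1=\nabla\ell_2$. Then all $p_j$ and $q_j$ vanish, so
$\ell_1\ell_2\mu=0$, which contradicts (D2). Hence $\nabla\ell_1$ and
$\nabla\ell_2$ are linearly independent.

Suppose that $Q$ is semidefinite. Then one of $\mu$ and $\mu'$ is the
convolution of the other with a normal law that is not a point mass. All lines
to which such a convolution gives positive mass are parallel. Being concentrated
on two nonparallel lines, the convolution is therefore concentrated on one of
them. Then both $\mu$ and $\mu'$ are concentrated on single lines, which is
impossible for a design.

Thus $Q$ is indefinite, and the matrix with rows $(p_j,q_j)$ is nonsingular. By
\eqref{eq:pq}, after relabeling and rescaling $\ell_1$ and $\ell_2$,
\[
L_1=\alpha x+a(y)+\partial_y,\qquad L_2=\alpha'y+b(x)+\partial_x .
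\]
These operators commute, so $\alpha'=\alpha$. In the notation \eqref{eq:AB} with
$\kappa=1$, we get $(\alpha H+F)\mu=0$. Multiplication by $xy$ gives $H\mu=0$,
and then $F\mu=0$. By Lemma~\ref{lem}, $\mu$ is normal.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
We prove both parts together. If \eqref{eq:stab} fails, then there are sequences
$\theta=(\mu,\Sigma)\to\theta_0=(\mu_0,\Sigma_0)$, $\theta'=(\mu',\Sigma')$, and
$g$ such that
\begin{equation}\label{eq:contra}
\Delta:=d\bigl(g\Lambda(\theta'),\Lambda(\theta)\bigr)>0,\qquad
\eta:=\rho(gP_{\theta'},P_\theta)=o(\Delta^\gamma).
\end{equation}
We omit the index of the sequences and pass to subsequences freely. Since
$\Delta$ is bounded, $\eta\to0$. After a convergent sequence of affine changes
of coordinates, the lines of every $\theta$ are the axes. In part~2, $\Sigma'$
remains a multiple of $\Sigma$.

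A Schwartz function satisfies
$\psi(x,y)=\iint\mathbf 1\{x<s,\,y<t\}\psi_{xy}(s,t)\,ds\,dt$. Hence
\begin{equation}\label{eq:test}
|\langle gP_{\theta'}-P_\theta,\psi\rangle|\le\eta\,\|\psi_{xy}\|_{L^1}.
\end{equation}
In particular, $gP_{\theta'}\to P_0:=P_{\theta_0}$ weakly.

For a sequence $T$ of functionals on $\T$, we write $T=O(\eta)$ if
$\langle T,\psi\rangle=O(\eta)$ for every $\psi\in\T$, and similarly for other
orders. Such a relation is preserved by any bounded sequence from a
finite-dimensional space of differential operators with polynomial coefficients.

\emph{Step 1. Reduction to $\theta'\to\theta_0$ and $g(z)=z/(1+w^\top z)$ with
$w\to0$.}
We first record a compactness fact. Suppose that $P_{\theta'}$ converges weakly
to a law on $\R^2$. Its characteristic function is bounded in modulus by
$\exp(-t^\top\Sigma't/2)$, and the limit function does not vanish near $t=0$. So
$\Sigma'$ is bounded, and $\mu'$ is tight. Along a subsequence,
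$(\mu',\Sigma')\to(\mu'_0,\Sigma'_0)$. Passing to the limit in the normalized
equations of the lines, we see that $\mu'_0$ is concentrated on at most two
lines.

In part~1, apply the QR decomposition to the $3\times3$ matrix of $g$. The
triangular factor is an affine map, and we absorb it into $\theta'$. So we may
assume that $g$ is orthogonal and $g\to g_0$. Then
$P_{\theta'}\to g_0^{-1}P_0$ weakly on the projective plane. The convergence also
holds on $\R^2$, because the limit gives no mass to the line at infinity. Thus
\[
g_0^{-1}P_0=\mu'_0*N(0,\Sigma'_0).
\]

Suppose that $g_0$ is not affine. Choose a direction that is not parallel to the
lines of $\mu'_0$ and whose point at infinity has a finite image under $g_0$.
Take a narrow cone about this direction. Since $P_0$ has a positive continuous
density, the density of $g_0^{-1}P_0$ is at least $c|z|^{-3}$ far out in the
cone. So the part of the cone where $|z|>t$ has mass at least $c/t$ for large
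$t$. Under $\mu'_0*N(0,\Sigma'_0)$ its mass is $O(e^{-ct^2})$. This is a
contradiction.

Hence $g_0$ is affine. Absorbing it into $\theta'$, we may assume that $g$ tends
to the identity. Such a $g$ is an affine map followed by
$z\mapsto z/(1+w^\top z)$, with $w\to0$. Absorb this affine map as well. In
part~2, simply put $w=0$.

In both parts we now have $P_{\theta'}\to P_0$. The compactness fact and
Proposition~\ref{prop:ident} give $\theta'\to\theta_0$. Indeed, $\mu_0$ is not
normal in part~1, and $\Sigma'_0-\Sigma_0$ is semidefinite in part~2. So the
lines of $\theta'$ have equations
\[
\ell_1=x+\tilde a(y),\qquad \ell_2=y+\tilde b(x),
\]
where the polynomials $\tilde a$ and $\tilde b$ of degree at most one tend to
zero. Also $Q=\Sigma'-\Sigma\to0$. Define $L_1$ and $L_2$ by \eqref{eq:L}, and
put $T=L_1L_2\mu$.

\emph{Step 2. We show that $w=O(\eta)$ and $T=O(\eta)$.}
Uniformly in $z$ and in $\psi$ from a bounded subset of the Schwartz space,
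\begin{equation}\label{eq:exp}
\psi(gz)=\psi(z)-(w^\top z)\,z^\top\nabla\psi(z)+O(|w|^2).
\end{equation}
For $|w||z|\le1/2$, this follows from Taylor's formula and the rapid decay of
the derivatives of $\psi$. Otherwise, $|z|$ and $|gz|$ are at least $1/(3|w|)$,
and each term is $O(|w|^2)$.

Fix $\psi\in\T$, and put $\tilde\psi=\G_{-\Sigma}(L_1L_2)^*\psi$, where the
asterisk denotes the transposed operator. Then
$\tilde\psi\to\G_{-\Sigma_0}(xy\psi)$ in the Schwartz space. We have
$\langle P_\theta,\tilde\psi\rangle=\langle T,\psi\rangle$, and
$\langle P_{\theta'},\tilde\psi\rangle=0$ by \eqref{eq:L}. Apply \eqref{eq:test}
and \eqref{eq:exp} to $\tilde\psi$, and use $P_{\theta'}\to P_0$. This gives
\begin{equation}\label{eq:T}
T=xyR_w\mu_0+O(\eta)+o(|w|),\qquad
R_w=\G_{-\Sigma_0}\,\nabla^\top z\,(w^\top z)\,\G_{\Sigma_0}.
\end{equation}
The operator $R_w$ is obtained from $\nabla^\top z\,(w^\top z)$ by substituting
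$z-\Sigma_0\nabla$ for $z$. It has order at most three, and its third-order part
is $(\nabla^\top\Sigma_0\nabla)(w^\top\Sigma_0\nabla)$.

Multiply \eqref{eq:T} by $x^2y^3$. Use part~1 of Lemma~\ref{lem} with $r=2$ on
the left and with $r=3$ on the right. For some sequence of numbers $\alpha$, we
get
\[
\alpha\,y^3\mu+6(\Sigma_0)_{11}(\Sigma_0w)_1\,y^4\mu_0=O(\eta)+o(|w|).
\]
Here $y^3\mu\to y^3\mu_0$, and $y^3\mu_0$ and $y^4\mu_0$ are linearly
independent by (D1). Testing on two suitable functions yields
$(\Sigma_0w)_1=O(\eta)+o(|w|)$. By symmetry, the same holds for
$(\Sigma_0w)_2$. Hence $w=O(\eta)$, and \eqref{eq:T} gives $T=O(\eta)$.

\emph{Step 3. The diagonal part of $Q$.}
Let $\delta\to0$ be the Euclidean norm of the vector of all coefficients of
$(\tilde a,\tilde b,Q)$. We have $\Delta=O(\delta+|w|)=O(\delta+\eta)$. By
\eqref{eq:contra}, $\delta>0$ eventually, and
\begin{equation}\label{eq:small}
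\eta=o(\delta^\gamma).
\end{equation}
Write $(\tilde a,\tilde b,Q)=\delta\,(a,b,S)$. Let $a'$ and $b'$ be the slopes
of $a$ and $b$. Then
\[
L_1=x+\delta\bigl(a(y)+p\,\partial_x+\kappa\,\partial_y\bigr),\qquad
L_2=y+\delta\bigl(b(x)+\tilde\kappa\,\partial_x+q\,\partial_y\bigr),
\]
where $(p,\kappa)=(1,\delta a')S$ and $(\tilde\kappa,q)=(\delta b',1)S$. It
follows that
\begin{equation}\label{eq:kappa}
\tilde\kappa-\kappa=\delta(b'p-a'q).
\end{equation}

We claim that $p=O(\eta/\delta)$. Let $\mu_2$ be the restriction of $\mu$ to the
$y$-axis. Then
\begin{equation}\label{eq:y3}
y^3L_1L_2\mu_2=y^3T=O(\eta).
\end{equation}
Since $x\mu_2=0$, we have
$xL_1L_2\mu_2=-\delta(pL_2+\tilde\kappa L_1)\mu_2$. Multiplying \eqref{eq:y3} by
$x$, we obtain
\[
y^3(pL_2+\tilde\kappa L_1)\mu_2=O(\eta/\delta).
\]
Apply the operator $L_2y-4\delta q$, and note that
$(L_2y-4\delta q)y^3=y^4L_2$. This gives
\[
y^4(pL_2^2+\tilde\kappa L_1L_2)\mu_2=O(\eta/\delta).
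\]
The second term is $O(\eta)$ by \eqref{eq:y3}. In the first term,
$y^4L_2^2\mu_2=y^4L_2^2\mu\to y^6\mu_0\ne0$. The claim follows. By symmetry,
$q=O(\eta/\delta)$.

\emph{Step 4. The first-order equation.}
Define $A$, $B$, $H$, and $F$ from $(a,b,\kappa)$ by \eqref{eq:AB}. By Step~3 and
\eqref{eq:kappa}, the coefficients of $L_1$ and $L_2$ differ from those of
$x+\delta A$ and $y+\delta B$ by $O(\eta)$. Since $T=O(\eta)$ and $xy\mu=0$, we
get
\begin{equation}\label{eq:main}
(H+\delta F)\mu=O(\eta/\delta).
\end{equation}
By \eqref{eq:small}, $p\to0$ and $q\to0$. Hence $S_{11}\to0$, $S_{22}\to0$, and
$\kappa-S_{12}\to0$. As $(a,b,S)$ has unit norm, we may assume that
$(a,b,\kappa)\to(a_0,b_0,\kappa_0)\ne0$. Let $H_0$ and $F_0$ be the limit
operators. From \eqref{eq:main}, $H_0\mu_0=0$. By Lemma~\ref{lem},
$\kappa_0\ne0$, and $\mu_0$ is not regular.

This is a contradiction in part~1 with a regular design. It is also a
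contradiction in part~2. There $S$ is a multiple of $\Sigma$, so $S_{11}\to0$
forces $S\to0$ and $\kappa_0=0$.

\emph{Step 5. The broken case.}
Now $\eta=o(\delta^3)$. Multiply \eqref{eq:main} by $xy$. Part~2 of
Lemma~\ref{lem} gives $\delta\kappa H\mu=O(\eta/\delta)$. Since
$\kappa\to\kappa_0\ne0$, we have $H\mu=O(\eta/\delta^2)$. Substituting this into
\eqref{eq:main}, we find
\[
F\mu=O(\eta/\delta^3)=o(1).
\]
Thus $H_0\mu_0=F_0\mu_0=0$. By Lemma~\ref{lem}, $\mu_0$ is normal, which is a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The supremum in $\rho$ can be taken over a countable subclass of $\mathcal C$,
so the estimators are measurable. If the sample is transformed by an element $g$
of the relevant group, then $g_Z$ becomes $g_Zg^{-1}$. The law $g_Z\mathbb P_n$
and the selected index $j$ do not change. This proves equivariance.

Let $\theta$ be the true parameter. The law $g_ZP_\theta$ belongs to the class
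in which the sequence $g_lP_{\theta_l}$ is dense. By the invariance of $\rho$
and the triangle inequality,
\[
\rho(g_Z^{-1}g_jP_{\theta_j},P_\theta)\le2\rho(\mathbb P_n,P_\theta)+\frac1n .
\]
For $\hL_n^{\rm sim}$, the first law on the left is $P_{\theta'}$ with
$\theta'\in\Tiso$. So, for either estimator and all $\theta\in U$,
Proposition~\ref{prop:stab} gives
\[
d\bigl(\hL_n,\Lambda(\theta)\bigr)^\gamma
\le C\Bigl(2\rho(\mathbb P_n,P_\theta)+\frac1n\Bigr).
\]
Strong consistency and the bounds for the mean error follow from \eqref{eq:VC}
and Jensen's inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BickelRitov}
Bickel, P.J., Ritov, Y.: Efficient estimation in the errors in variables model.
Ann. Stat. \textbf{15}, 513--540 (1987)

\bibitem{CGL}
Capitao-Miniconi, J., Gassiat, \'E., Leh\'ericy, L.: Support and distribution
inference from noisy data. arXiv:2304.09452

\bibitem{Chen}
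Chen, J.: Optimal rate of convergence for finite mixture models.
Ann. Stat. \textbf{23}, 221--233 (1995)

\bibitem{GLL}
Gassiat, \'E., Le Corff, S., Leh\'ericy, L.: Deconvolution with unknown noise
distribution is possible for multivariate signals.
Ann. Stat. \textbf{50}, 303--323 (2022)

\bibitem{GMSS}
Gonz\'alez-Sanz, A., Mordant, G., Samperio, \'A., Sen, B.: Estimation of
algebraic sets: extending PCA beyond linearity. arXiv:2508.01976

\bibitem{HK}
Heinrich, P., Kahn, J.: Strong identifiability and optimal minimax rates for
finite mixture estimation. Ann. Stat. \textbf{46}, 2844--2870 (2018)

\bibitem{HoweTan}
Howe, R., Tan, E.C.: Non-Abelian Harmonic Analysis. Springer, New York (1992)

\bibitem{KMVH}
Kukush, A., Markovsky, I., Van Huffel, S.: Consistent estimation in an implicit
quadratic measurement error model.
Comput. Stat. Data Anal. \textbf{47}, 123--147 (2004)

\bibitem{Reiersol}
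Reiers{\o}l, O.: Identifiability of a linear relation between variables which
are subject to error. Econometrica \textbf{18}, 375--389 (1950)

\bibitem{SB}
Sarkar, S., Baichoo, S.: Junction geometry survives an unidentifiable blur.
arXiv:2610.23912

\bibitem{Shklyar}
Shklyar, S.: Equivariant adjusted least squares estimator in two-line fitting
model. Mod. Stoch. Theory Appl. \textbf{3}(1), 19--45 (2016). arXiv:1604.02928

\bibitem{Tsybakov}
Tsybakov, A.B.: Introduction to Nonparametric Estimation.
Springer, New York (2009)

\bibitem{UM}
Usevich, K., Markovsky, I.: Adjusted least squares fitting of algebraic
hypersurfaces. Linear Algebra Appl. \textbf{502}, 243--274 (2016)

\bibitem{VW}
van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes.
Springer, New York (1996)

\bibitem{Wolfowitz}
Wolfowitz, J.: The minimum distance method.
Ann. Math. Stat. \textbf{28}, 75--88 (1957)

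\end{thebibliography}
\end{document}
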